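# NONSMOOTH ANALYSIS ON BANACH LATTICES: THE GENERALIZED GRADIENT OF AN INTEGRAL WITH ARBITRARY ORDER COMPLETE RANGE

Claude

*Autonomous unpublished manuscript*

We study the generalized gradient of an integral of o-Lipschitz mappings on a separable Banach space, with a Bochner integrable Lipschitz modulus. Papageorgiou's formula for it requires a separable, weakly sequentially complete range lattice with the Radon–Nikodým property. We prove a formula valid in every order complete Banach lattice. It uses an order theoretic integral and contains an explicit error term, whose radius is the least possible. The original formula, with Bochner integrals, holds for all probability measures exactly when the norm of the lattice is order continuous.

**1. Introduction.** By a theorem of Clarke [3], on a separable Banach space every generalized gradient of an integral of real Lipschitz functions is an integral of generalized gradients. Papageorgiou [9, Theorem 4.1] carried this over to o-Lipschitz mappings $f_\omega$ with values in a Banach lattice $Y$. For $f=\int f_\omega\,d\mu$ he obtained

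$$\partial f(x)\subseteq\int\partial f_\omega(x)\,d\mu, \tag{1}$$

with equality for o-regular $f_\omega$. His generalized gradient is defined for every order complete $Y$. In (1), however, $Y$ must be separable and weakly sequentially complete and have the Radon–Nikodým property. This excludes $L^1[0,1]$, $c_0$ and $\ell^\infty$.

Here we remove all three restrictions. For an integrand with Bochner integrable o-Lipschitz modulus $k$ we prove

$$\partial f(x)\subseteq\int^r\partial f_\omega(x)\,d\mu+\{T:\ |Td|\le\|d\|\,s(k)\text{ for all }d\}. \tag{2}$$

The element $s(k)\in Y_+$ measures the failure of the monotone convergence theorem for order convergence. The integral $\int^r$ is the part of the Bochner integral that obeys that theorem, extended to order limits.

Throughout, $X\neq\{0\}$ is a separable real Banach space, $Y$ is an order complete Banach lattice, and $(\Omega,\Sigma,\mu)$ is a complete probability space. Other positive measures reduce to this case, since the data vanish off a $\sigma$-finite set and one can change the density there.

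In §2 we construct $s$ and $\int^r$. In §3 we prove (2) and show that the radius $s(k)$ cannot be decreased, for any $Y$, $\mu$ and $k$, even for convex integrands.

In §4 we examine when the error disappears. Formula (1) holds for all $\mu$ with Bochner integrals if and only if the norm of $Y$ is order continuous. It holds with $\int^r$ whenever the order continuous functionals separate points. For Lebesgue measure, $Y$ splits into a band where the error vanishes and a band where it is as large as the Lipschitz bound permits.

We close in §5 with a comparison with earlier work.

**2. o-integrable mappings.** Let $L=L^1(\mu,Y)$ be the Bochner space. Mappings that agree a.e. are identified. We write $g_n\downarrow g$ if $g_n(\omega)$ decreases to $g(\omega)$ in the order of $Y$ for a.e. $\omega$. We call $g$ the *dominated o-limit* of $(g_n)$ if $|g_n|\le h$ for some $h\in L_+$ and $\liminf g_n(\omega)=\limsup g_n(\omega)=g(\omega)$ in $Y$ for a.e. $\omega$.

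DEFINITION 2.1. The *defect* of $h\in L_+$ is
$$s(h)=\sup\Big\{\inf_n\int g_n\,d\mu:\ g_n\in L,\ h\ge g_n\downarrow0\Big\}.$$

DEFINITION 2.2. The class $\mathcal O$ of *o-integrable* mappings is the smallest class that contains $L$ and is closed under dominated o-limits.

We use the Maeda–Ogasawara representation (see [5, §§364, 368]). There is a compact extremally disconnected space $Q$, with Borel field $\mathcal B$, such that $Y$ is an ideal in the lattice of real Borel functions on $Q$ modulo meager sets. We write "q.e." for "outside a meager set".

Countable suprema in $Y$ are pointwise q.e. Hence, if $\sum\|y_n\|<\infty$, then $\sum y_n(q)$ converges absolutely q.e. and represents the norm sum. For $B\in\mathcal B$, multiplication by $\chi_B$ is a band projection $\pi_B$.

A *kernel* is a real $\Sigma\otimes\mathcal B$-measurable function on $\Omega\times Q$. A measurable set $Z\subseteq\Omega\times Q$ is *negligible* if both of the following hold:

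- the section $Z_\omega$ is meager for a.e. $\omega$;
- the section $Z^q$ is $\mu$-null for q.e. $q$.

Kernels are identified when they agree off a negligible set.

LEMMA 2.1. *There is a linear lattice homomorphism $g\mapsto\hat g$ from $L$ into the kernels such that $\hat g(\omega,\cdot)=g(\omega)$ for a.e. $\omega$, and $\hat g(\cdot,q)$ is integrable with integral $(\int g\,d\mu)(q)$ for q.e. $q$. The kernel of $\chi_E\pi_Bg$ is $\chi_{E\times B}\,\hat g$.*

*Proof.* For simple $u=\sum\chi_{E_i}y_i$ put $\hat u(\omega,q)=\sum\chi_{E_i}(\omega)y_i(q)$. All assertions are clear in this case.

Let $v_n$ be simple with $\sum\|v_n\|_1<\infty$. For a.e. $\omega$ we have $\sum\|v_n(\omega)\|<\infty$, so $\sum|\hat v_n(\omega,\cdot)|<\infty$ q.e. Also $\sum\|\int|v_n|\,d\mu\|<\infty$, so $\sum\int|\hat v_n(\cdot,q)|\,d\mu<\infty$ for q.e. $q$. Thus $\sum|\hat v_n|<\infty$ off a negligible set.

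For $g\in L$ choose simple $u_n$ with $\sum\|u_n-g\|_1<\infty$. By the preceding paragraph, applied to differences, $\hat g=\lim\hat u_n$ exists off a negligible set and does not depend on the choice of $(u_n)$. Such approximating sequences are stable under linear operations, moduli and $\chi_E\pi_B$, so the algebraic assertions pass to the limit. The other two follow by summing, respectively integrating, the series $u_1+\sum(u_{n+1}-u_n)$ term by term. □

Let $\mathcal K$ be the lattice of kernels $a$ with $|a|\le\hat h$ for some $h\in L_+$. For $a\in\mathcal K$ define
$$(Va)(\omega)=a(\omega,\cdot)\in Y,\qquad Ja=\int a(\omega,\cdot)\,d\mu(\omega)\in Y,$$
the integral being taken at each $q$. Then $V$ is a lattice homomorphism, $J$ is positive, $V\hat g=g$ and $J\hat g=\int g\,d\mu$. Both $V$ and $J$ turn dominated pointwise limits of sequences into order limits. For $J$ this is Lebesgue's theorem at each $q$.

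Let $\mathcal A$ be the algebra generated by the rectangles $E\times B$, with $E\in\Sigma$ and $B\in\mathcal B$.

LEMMA 2.2. $V\mathcal K=\mathcal O$.

*Proof.* Suppose $g$ is the o-limit of $Va_n$, with $|Va_n|\le h$. After truncation we may assume $|a_n|\le\hat h$, and then $g=V(\limsup a_n)$. So $\mathcal O\subseteq V\mathcal K$.

Conversely, fix $h\in L_+$ and consider the measurable $\varphi$ with $|\varphi|\le1$ and $V(\varphi\hat h)\in\mathcal O$. By Lemma 2.1 they include the $\mathcal A$-simple ones. They are closed under pointwise limits of sequences. By the monotone class theorem they include all measurable $\varphi$ with $|\varphi|\le1$. □

LEMMA 2.3. *For $N\in\Sigma\otimes\mathcal B$ and $\varepsilon>0$ there are $D\in\mathcal A_\delta$ and $G\in\mathcal A_\sigma$ such that $D\subseteq N\subseteq G$ and $\mu((G\setminus D)^q)\le\varepsilon$ for every $q$.*

*Proof.* The sets $N$ having this property for all $\varepsilon$ include $\mathcal A$ and are closed under complements. Let $N=\bigcup_{i\ge1}N_i$, and choose $D_i,G_i$ for $N_i$ with error $2^{-i-1}\varepsilon$. Let $B_m$ be the Borel set of those $q$ for which $m$ is the least integer satisfying
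$$\mu\Big(\Big(\bigcup_iD_i\setminus\bigcup_{i\le m}D_i\Big)^q\Big)\le\varepsilon/2 .$$
The sets $B_m$ partition $Q$. Take $G=\bigcup G_i$ and
$$D=\bigcap_m\big[(\Omega\times(Q\setminus B_m))\cup D_1\cup\dots\cup D_m\big]\in\mathcal A_\delta .$$
For $q\in B_m$ we have $D^q=(D_1\cup\dots\cup D_m)^q$, which gives the estimate. □

The ideal $\mathcal N=\ker V$ need not be annihilated by $J$. This is the source of the error term. For $a\in\mathcal K_+$ put
$$Sa=\sup\{Jb:\ 0\le b\le a,\ b\in\mathcal N\}.$$
By Riesz decomposition $S$ is additive on $\mathcal K_+$. It extends to a linear operator with $0\le S\le J$, and $S=J$ on $\mathcal N$.

LEMMA 2.4. *$S\hat h=s(h)$ for all $h\in L_+$.*

*Proof.* If $h\ge g_n\downarrow0$, then $b=\inf\hat g_n$ lies in $\mathcal N$ and $Jb=\inf\int g_n\,d\mu$. So $s(h)\le S\hat h$.

Now let $b\in\mathcal N$ with $0\le b\le\hat h$, and put $N=\{b>0\}$. Almost all sections $N_\omega$ are meager. Lemma 2.3 gives increasing sets $D_j\subseteq N$ in $\mathcal A_\delta$ with $\mu((N\setminus D_j)^q)\le1/j$ for all $q$. Hence
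$$Jb\le J(\chi_N\hat h)=\sup_jJ(\chi_{D_j}\hat h).$$
Fix $j$ and write $D_j$ as the intersection of decreasing sets $C_n\in\mathcal A$. By Lemma 2.1, $\chi_{C_n}\hat h=\hat g_n$ with $g_n\in L$, and $h\ge g_n\downarrow V(\chi_{D_j}\hat h)=0$. Therefore $J(\chi_{D_j}\hat h)=\inf\int g_n\,d\mu\le s(h)$. □

PROPOSITION 2.1. *There is exactly one positive linear operator $g\mapsto\int^rg\,d\mu$ from $\mathcal O$ to $Y$ that turns dominated o-limits into order limits and satisfies*
$$\int^rh\,d\mu=\int h\,d\mu-s(h)\qquad(h\in L_+).$$
*It is given by $\int^rVa\,d\mu=Ja-Sa$.*

*Proof.* The operator $J-S$ is positive and vanishes on $\ker V$. By Lemma 2.2 it defines a positive operator on $\mathcal O$, and Lemma 2.4 gives its values on $L_+$.

Let $g$ be the o-limit of $g_n\in\mathcal O$, with $|g_n|\le h$. Choose $0\le a_n\le2\hat h$ with $Va_n=|g_n-g|$. The kernels $c_m=\sup_{n\ge m}a_n$ decrease to some $c\in\mathcal N$. For $n\ge m$,
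$$\Big|\int^r(g_n-g)\,d\mu\Big|\le(J-S)c_m=(J-S)(c_m-c)\le J(c_m-c),$$
and the right side decreases to $0$. Uniqueness follows from the minimality of $\mathcal O$. □

We call $\int^r$ the *regular integral*. If $s(k)=0$, it agrees with the Bochner integral on every $g\in L$ dominated by a multiple of $k$.

**3. Generalized gradients of integral operators.** Let $U\subseteq X$ be open and $x\in U$. Let $f:U\to Y$ be o-Lipschitz, that is, $|f(z)-f(z')|\le\|z-z'\|y$ for some $y\in Y_+$. Following [9], put
$$f^0(x;d)=\inf_{\varepsilon>0}\ \sup_{\|z-x\|<\varepsilon,\ 0<\lambda<\varepsilon}\frac{f(z+\lambda d)-f(z)}{\lambda},$$
$$\partial f(x)=\{A\in\mathcal L(X,Y):\ Ad\le f^0(x;d)\text{ for all }d\}.$$
The mapping $f^0(x;\cdot)$ is sublinear and o-Lipschitz with the same $y$. We call $f$ *o-regular* at $x$ if $(f(x+\lambda d)-f(x))/\lambda$ order converges to $f^0(x;d)$ as $\lambda\downarrow0$, for every $d$.

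*Note.* In [9] there is also an expression for $f^0$ by sequences. It agrees with this one when the norm is order continuous, as it is in [9, Theorem 4.1], because each supremum is then a norm limit of finite suprema. We use the expression above for all $Y$.

DEFINITION 3.1. An *integrand with modulus* $k\in L_+$ is a family $f_\omega:U\to Y$ such that $\omega\mapsto f_\omega(z)$ belongs to $L$ for each $z$ and, for a.e. $\omega$,
$$|f_\omega(z)-f_\omega(z')|\le\|z-z'\|\,k(\omega)\qquad(z,z'\in U).$$
We then write $f(z)=\int f_\omega(z)\,d\mu$.

REMARK. An integrable modulus is not listed among the hypotheses in [9], but it is needed when Fatou's lemma is applied there, and it cannot be omitted. Take $\Omega=\mathbb N$ with $\mu\{n\}=1/n-1/(n+1)$. Let $\psi_n$ truncate real numbers at $\pm1/n$, and put $f_n=(\psi_n-\psi_{n+1})/\mu\{n\}$. Then $|f_n|\le1$ and $\partial f_n(0)=\{0\}$, whereas $f=\psi_1$ and $\partial f(0)=\{1\}$.

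DEFINITION 3.2. The set $\int^r\partial f_\omega(x)\,d\mu$ consists of the $A\in\mathcal L(X,Y)$ with the following property. There are $A_\omega\in\partial f_\omega(x)$, for a.e. $\omega$, such that for every $d$ the mapping $\omega\mapsto A_\omega d$ is o-integrable and $Ad=\int^rA_\omega d\,d\mu$. The set $\int\partial f_\omega(x)\,d\mu$ is defined likewise with Bochner integrals.

For $y\in Y_+$ put $\mathbb B(y)=\{T\in\mathcal L(X,Y):|Td|\le\|d\|y\text{ for all }d\}$. Testing with rank one operators shows that $\mathbb B(y)\subseteq\mathbb B(y')$ if and only if $y\le y'$.

THEOREM 3.1. *For every integrand with modulus $k$ and every $x\in U$,*
$$\partial f(x)\subseteq\int^r\partial f_\omega(x)\,d\mu+\mathbb B(s(k)).$$
*If $s(k)=0$ and almost every $f_\omega$ is o-regular at $x$, then $f$ is o-regular at $x$ and*
$$\partial f(x)=\int^r\partial f_\omega(x)\,d\mu .$$

*Proof. Step 1.* Let $X_0$ be a countable dense $\mathbb Q$-linear subspace of $X$. For $z\in U\cap(x+X_0)$ let $\hat f(z)$ be the kernel of $\omega\mapsto f_\omega(z)$. By Lemma 2.1, the countably many inequalities
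$$|\hat f(z)-\hat f(z')|\le\|z-z'\|\,\hat k$$
hold off one negligible set. Redefine these kernels and $\hat k$ to be zero on that set.

For each $t\in\Omega\times Q$, the function $z\mapsto\hat f(z)(t)$ now extends to a real $\hat k(t)$-Lipschitz function on $U$. Let $p_t$ be its Clarke directional derivative at $x$. It is sublinear on $X$, and $|p_t(d)|\le\hat k(t)\|d\|$. Write $p(d)$ for the function $t\mapsto p_t(d)$. We claim that $p(d)\in\mathcal K$ and

$$Vp(d)(\omega)=f_\omega^0(x;d)\ \text{ a.e.},\qquad f^0(x;d)\le Jp(d). \tag{3}$$

Let $d\in X_0$. For large $m$, let $r_m$ be the supremum of the kernels $(\hat f(z+\lambda d)-\hat f(z))/\lambda$ over $z\in x+X_0$ with $\|z-x\|<1/m$ and rational $\lambda\in(0,1/m)$. Then $r_m\in\mathcal K$ and $r_m\downarrow p(d)$.

Difference quotients are norm continuous in $(z,\lambda)$, and $Y_+$ is closed. So the suprema defining $f^0_\omega$ and $f^0$ may be restricted to the same countable set. It follows that $Vr_m(\omega)\downarrow f^0_\omega(x;d)$ a.e. and $f^0(x;d)\le Jr_m\downarrow Jp(d)$. This proves (3) on $X_0$. The Lipschitz estimates in $d$ extend it to $X$.

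*Step 2.* Fix $A\in\partial f(x)$. For a simple function $\xi:\Omega\to X$, let $P(\xi)$ be the image under $J$ of the kernel $(\omega,q)\mapsto p_{(\omega,q)}(\xi(\omega))$. Then $P$ is sublinear, and by (3) it dominates $A$ on the constant functions.

By the Hahn–Banach–Kantorovich theorem [1, §1.2], a linear operator into an order complete lattice, dominated on a subspace by a sublinear operator, has a dominated linear extension. Let $\tilde A\le P$ extend $A$, and put $A_Ed=\tilde A(\chi_Ed)$ for $E\in\Sigma$. This is additive in $E$ and linear in $d$, and

$$A_\Omega=A,\qquad A_Ed\le J(\chi_{E\times Q}\,p(d)). \tag{4}$$

*Step 3.* We construct $a_t\in X^*$, with $a_t\le p_t$ for **every** $t$, such that the functions $a(d):t\mapsto a_t(d)$ are kernels and $Ja(d)=Ad$.

There is a countably generated $\Sigma_0\subseteq\Sigma$ such that $\hat k$ and all $p(d)$, $d\in X_0$, are $\Sigma_0\otimes\mathcal B$-measurable. Choose successively finer finite partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots$ that generate $\Sigma_0$, with conditional expectations $\mathbb E_n$. Fix Borel representatives of $A_Ed$ for $E\in\bigcup\mathcal P_n$ and $d\in X_0$.

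Outside one meager set $M$, the function $\hat k(\cdot,q)$ is integrable, and the countably many relations expressing additivity, $\mathbb Q$-linearity and (4) hold at $q$. Put
$$a_n(d)(\omega,q)=\frac{(A_Ed)(q)}{\mu(E)}\qquad(\omega\in E\in\mathcal P_n),$$
with value $0$ if $\mu(E)=0$. For $q\notin M$ this is a martingale in $\omega$ with mean $(Ad)(q)$, and
$$-\mathbb E_n\,p(-d)(\cdot,q)\le a_n(d)(\cdot,q)\le\mathbb E_n\,p(d)(\cdot,q).$$
It is therefore uniformly integrable and converges a.e. and in $L^1$. Its limit has mean $(Ad)(q)$ and is at most $p(d)(\cdot,q)$ a.e.

Let $G$ be the measurable set of those $t$ at which all limits $a_t(d)=\lim_na_n(d)(t)$, $d\in X_0$, exist and define a $\mathbb Q$-linear functional dominated by $p_t$. Then $\mu(G^q)=1$ for $q\notin M$.

The complement of $G$ may have nonmeager $\omega$-sections, so we must define $a_t$ there too. Take a $\mathbb Q$-basis $d_1,d_2,\dots$ of $X_0$. For $t\notin G$, use the Hahn–Banach recursion
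$$a_t(d_n)=\inf\{p_t(d_n+v)-a_t(v):\ v\in\operatorname{span}_{\mathbb Q}(d_1,\dots,d_{n-1})\}.$$
It yields a $\mathbb Q$-linear $a_t\le p_t$ on $X_0$. The values are measurable in $t$, because the infima are countable.

For every $t$, extend $a_t$ to $X$ by continuity. Then $|a(d)|\le\|d\|\hat k$. The identity $Ja(d)=Ad$ holds on $X_0$, and hence on $X$.

*Step 4.* Discard a null set of $\omega$, so that the Lipschitz bound holds, $\hat k(\omega,\cdot)=k(\omega)$, and the first part of (3) holds for all $d\in X_0$. Put $A_\omega d=a(d)(\omega,\cdot)$. This operator is linear, and $|A_\omega d|\le\|d\|k(\omega)$. Moreover $A_\omega d\le f^0_\omega(x;d)$ on $X_0$, hence on $X$. Thus $A_\omega\in\partial f_\omega(x)$.

The mapping $\omega\mapsto A_\omega d$ is $Va(d)$, so it is o-integrable. By Proposition 2.1 and Lemma 2.4,
$$Ad=Ja(d)=\int^rA_\omega d\,d\mu+Sa(d),\qquad|Sa(d)|\le\|d\|\,S\hat k=\|d\|\,s(k).$$
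This proves the inclusion.

*Step 5.* Assume $s(k)=0$ and o-regularity. Then $Sp(d)=0$, so (3) gives
$$f^0(x;d)\le\int^rf^0_\omega(x;d)\,d\mu .$$
Let $u_m(\omega)$ be the infimum of $(f_\omega(x+\lambda d)-f_\omega(x))/\lambda$ over rational $\lambda\in(0,1/m)$. Then $u_m\in\mathcal O$, and $u_m(\omega)\uparrow f_\omega^0(x;d)$ a.e. The two integrals agree on the difference quotients, so
$$\int^ru_m\,d\mu\le\frac{f(x+\lambda d)-f(x)}\lambda$$
for rational $\lambda\in(0,1/m)$, and by continuity for all $\lambda$ in that interval. Proposition 2.1 now gives
$$\int^rf^0_\omega(x;d)\,d\mu\le\liminf_{\lambda\downarrow0}\frac{f(x+\lambda d)-f(x)}\lambda\le f^0(x;d).$$
All these terms are therefore equal, and $f$ is o-regular at $x$. By positivity of $\int^r$, each $A\in\int^r\partial f_\omega(x)\,d\mu$ satisfies $Ad\le f^0(x;d)$. □

To see that the error term is forced, we turn decreasing sequences into convex integrands.

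LEMMA 3.1. *Let $g_n\in L$ with $k\ge g_1\ge g_2\ge\dots\ge0$. There is a convex integrand with modulus $k$ on the open unit ball of $X$, o-regular at $0$, such that*
$$\partial f_\omega(0)=\mathbb B\big(\inf_ng_n(\omega)\big)\ \text{ a.e.},\qquad\partial f(0)=\mathbb B\Big(\inf_n\int g_n\,d\mu\Big).$$

*Proof.* Let $\theta_n(\tau)$ be the length of $[0,\tau]\cap(1/(n+1),1/n]$. For a decreasing sequence $(y_n)$ in $Y_+$, put $\Phi(\tau)=\sum\theta_n(\tau)y_n$. This is the primitive of a positive increasing step function. It is increasing and convex, and
$$(\tau'-\tau)\inf_ny_n\le\Phi(\tau')-\Phi(\tau)\le(\tau'-\tau)y_m\qquad(0\le\tau\le\tau'\le1/m).$$
Hence $\Phi(\|\cdot\|)$ is convex and o-Lipschitz with constant $y_1$. Its ordinary and generalized directional derivatives at $0$ both equal $\|d\|\inf y_n$.

Set $f_\omega(z)=\sum\theta_n(\|z\|)g_n(\omega)$. Apply the above with $y_n=g_n(\omega)$ and with $y_n=\int g_n\,d\mu$. □

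THEOREM 3.2. *Let $k\in L_+$ and $y\in Y_+$. The inclusion*
$$\partial f(x)\subseteq\int^r\partial f_\omega(x)\,d\mu+\mathbb B(y)$$
*holds for all integrands with modulus $k$ if and only if $y\ge s(k)$. If $y\not\ge s(k)$, there is a convex integrand with modulus $k$ such that $\partial f_\omega(0)=\{0\}$ a.e. and $\partial f(0)\not\subseteq\mathbb B(y)$.*

*Proof.* Sufficiency is Theorem 3.1. If $y\not\ge s(k)$, there are $g_n\in L$ with $k\ge g_n\downarrow0$ and $\inf\int g_n\,d\mu\not\le y$. Apply Lemma 3.1. □

Since the only selection in these examples is zero, no other notion of integral could give a smaller radius. Theorems 3.1 and 3.2 also yield the following.

COROLLARY. *For fixed $\mu$ and $Y$, the following are equivalent:*

(a) *$\int g_n\,d\mu\downarrow0$ whenever $g_n\in L$ and $g_n\downarrow0$; that is, $s\equiv0$.*

(b) *$\partial f(x)\subseteq\int^r\partial f_\omega(x)\,d\mu$ for every integrand.*

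(c) *$\partial f(x)=\{0\}$ for every convex integrand with $\partial f_\omega(x)=\{0\}$ a.e.*

**4. Conditions for the vanishing of the defect.** We first determine the exact range of the formula in its original form. The space $X$ is fixed.

THEOREM 4.1. *The following are equivalent:*

(a) *The norm of $Y$ is order continuous.*

(b) *For every $\mu$ and every integrand, (1) holds with Bochner integrals, with equality when almost every $f_\omega$ is o-regular at $x$.*

(c) *For Lebesgue measure on $[0,1)$ and every convex integrand, (1) holds with Pettis integrals in Definition 3.2.*

*Proof.* Under (a), dominated o-limits are a.e. norm limits. Dominated convergence for the Bochner integral gives $\mathcal O=L$ and $s\equiv0$. So (b) follows from Theorem 3.1. Clearly (b) implies (c).

Suppose (a) fails. Then there is an order bounded disjoint sequence $(y_i)$ in $Y_+$ with $\|y_i\|\ge1$ [1, §4.1]. Let $e=\sup y_i$, let $\varepsilon_i(\omega)$ be the binary digits of $\omega$, and put
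$$g_n(\omega)=\sum_{i\le n}\varepsilon_i(\omega)y_i+\sup_{i>n}y_i .$$
These simple functions decrease, and $\int g_n\,d\mu\ge e/2$. Take the integrand of Lemma 3.1. Choose $d\in X$ and $x^*\in X^*$ with $\|d\|=\|x^*\|=x^*(d)=1$. Then $x^*\otimes e/2\in\partial f(0)$.

If (c) held, there would be a Pettis integrable $v(\omega)=A_\omega d$ with integral $e/2$ and $v\le g_n$ a.e. for all $n$. Choose positive $\phi_i\in Y^*$ with $\|\phi_i\|\le1$ and $\phi_i(y_i)=1$, vanishing on the disjoint complement of $y_i$. Then $\phi_i(v)\le\phi_i(g_i)=\varepsilon_i$. Both sides have integral $1/2$, so $\phi_i(v)=\varepsilon_i$ a.e.

Let $\phi$ be the weak\* limit of $(\phi_i)$ along a free ultrafilter $\mathcal U$. Then $\phi(v)=\lim_{\mathcal U}\varepsilon_i$ a.e. As Sierpiński observed [11], this function is not measurable. Otherwise it would be a.e. constant by the zero–one law, while $\omega\mapsto1-\omega$ interchanges its values $0$ and $1$ a.e. This contradicts the weak measurability of $v$. □

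So beyond order continuous norms one has to enlarge the integral. In the usual lattices this is all that is needed.

THEOREM 4.2. *Suppose the order continuous functionals separate the points of $Y$. Then $s\equiv0$ for every $\mu$, so Theorem 3.1 has no error term. Moreover $\phi(\int^rg\,d\mu)=\int\phi(g)\,d\mu$ for all $g\in\mathcal O$ and all order continuous $\phi$.*

*Proof.* If $g_n\downarrow0$ and $\phi\ge0$ is order continuous, then
$$0\le\phi\Big(\inf_n\int g_n\,d\mu\Big)\le\int\phi(g_n)\,d\mu\to0 .$$
So $s\equiv0$. The last identity holds on $L$ and is preserved under dominated o-limits. □

This applies to every dual Banach lattice, and in particular to $\ell^\infty$ and $L^\infty[0,1]$. In general, for Lebesgue measure, only two extremes occur.

THEOREM 4.3. *Let $\mu$ be Lebesgue measure on $[0,1)$. There is a band projection $\pi$ on $Y$ such that $s(h)=\pi\int h\,d\mu$ for all $h\in L_+$.*

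*Proof.* Let $\pi$ project onto the band generated by $\{Jb:b\in\mathcal N_+\}$. By Lemma 2.4, $s(h)$ belongs to this band. Since $s(h)\le\int h\,d\mu$, we get $s(h)\le\pi\int h\,d\mu$.

Fix $b\in\mathcal N_+$. Let $N$ be the union of all translates of $\{b>0\}$ by rationals modulo $1$ in the variable $\omega$. Almost all $N_\omega$ are meager, so $\chi_N\hat h\in\mathcal N$. For $q\in B=\{q:\int b(\cdot,q)\,d\mu>0\}$, the set $N^q$ has positive measure and is invariant under rational translations. It therefore has measure one. Hence
$$s(h)\ge J(\chi_N\hat h)\ge\pi_B\int h\,d\mu .$$
Here $\pi_B$ is the projection onto the band generated by $Jb$. Taking the supremum over $b$ gives $s(h)\ge\pi\int h\,d\mu$. □

Under a mild topological assumption we can identify this band and obtain a converse to Theorem 4.2. An *order continuous pseudonorm* is a subadditive function $\rho:Y\to[0,\infty)$ such that $|u|\le|v|$ implies $\rho(u)\le\rho(v)$, and $v_\alpha\downarrow0$ implies $\rho(v_\alpha)\to0$.

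THEOREM 4.4. *Suppose that for each $y\ne0$ there is an order continuous pseudonorm with $\rho(y)>0$. Then the band $\pi Y$ of Theorem 4.3 equals*
$$Y_0=\{y:\ \phi(|y|)=0\text{ for all order continuous }\phi\ge0\}.$$
*Thus, for such $Y$ and Lebesgue measure, the conditions of the Corollary hold if and only if the order continuous functionals separate points.*

*Proof.* The set $Y_0$ is a band. By the proof of Theorem 4.2 it contains every $s(h)$, so $\pi Y\subseteq Y_0$.

If the inclusion is strict, there is $0<e\in Y_0$ with $\pi e=0$. Choose $\rho$ with $\rho(e)>0$. The set $\{\rho=0\}$ is a band. Replacing $e$ by its component disjoint from this band, we may assume that $\rho(v)>0$ whenever $0<v\le e$. Put $C_n=\{v\in[0,e]:\rho(v)\le1/n\}$.

We claim that $e$ lies in the norm closed convex hull of $C_n$. Otherwise some $\phi\in Y^*$ satisfies $c=\sup\phi(C_n)<\phi(e)$. Since $[0,v]\subseteq C_n$ for $v\in C_n$, we may replace $\phi$ by $\phi^+$. The order continuous component $\psi$ of $\phi$ is given by [1, §1.4]
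$$\psi(e)=\inf\{\sup_\alpha\phi(v_\alpha):\ 0\le v_\alpha\uparrow e\}.$$
For each such net, $e-v_\alpha\in C_n$ eventually. So $\psi(e)\ge\phi(e)-c>0$, contrary to $e\in Y_0$. This proves the claim.

Hence there are simple $h_n:\Omega\to C_n$ with $\|e-\int h_n\,d\mu\|\le2^{-n-1}\|e\|$ for $n\ge1$. Put $g_n=h_1\wedge\dots\wedge h_n$. Since $\rho(\inf g_n(\omega))=0$, we have $e\ge g_n\downarrow0$. Also
$$e-\int g_n\,d\mu\le w:=\sum_{i\ge1}\Big(e-\int h_i\,d\mu\Big),\qquad\|w\|\le\|e\|/2 .$$
But $s(e)=\pi e=0$, so $\int g_n\,d\mu\downarrow0$. This gives $e\le w$, a contradiction. □

EXAMPLE 4.1. Let $Y$ be the order completion of $C(\mathbb R/\mathbb Z)$, that is, the bounded Borel functions modulo meager sets. Let $\mu$ be Lebesgue measure and $F$ a closed nowhere dense set of measure $c>0$. The mappings
$$g_n(\omega)(\tau)=(1-n\operatorname{dist}(\tau-\omega,F))^+$$
are norm continuous in $\omega$. They satisfy $g_n\downarrow0$ and $\int g_n\,d\mu\downarrow c\mathbf 1$. So $\pi$ is the identity. Lemma 3.1 gives a convex integrand with $\partial f_\omega(0)=\{0\}$ for all $\omega$ and $\partial f(0)=\mathbb B(c\mathbf 1)$.

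EXAMPLE 4.2. Let $\mathfrak A$ be a complete Boolean algebra with a strictly positive continuous submeasure $\nu$, and let $Y=L^\infty(\mathfrak A)$. Theorem 4.4 applies with $\rho(y)=\inf\{\varepsilon>0:\nu(|y|>\varepsilon)\le\varepsilon\}$. Since $\mathfrak A$ satisfies the countable chain condition, the error vanishes identically for Lebesgue measure exactly when $\mathfrak A$ is a measure algebra. By Talagrand's theorem [13], this is not always the case.

EXAMPLE 4.3. The hypothesis of Theorem 4.4 cannot be dropped. Let $Y=C(Q)$, where $Q$ is the Stone space of the completion of $\mathcal P(\mathbb N)/\mathrm{fin}$. Every nonempty open subset of $Q$ contains uncountably many disjoint nonempty open sets. So $Y$ has no nonzero order continuous functional.

Nevertheless $s\equiv0$ for every $\mu$. A decreasing sequence of nonzero elements of $\mathcal P(\mathbb N)/\mathrm{fin}$ has a nonzero lower bound. By shrinking clopen sets countably many times, we can thus make all members of a separable subspace of $Y$ constant on one nonempty clopen subset of any given nonempty open set.

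Suppose $g_n\downarrow0$ in $L$ and $\int g_n\,d\mu\ge\varepsilon>0$ on a nonempty open set, for all $n$. The $g_n$ are essentially separably valued. On a smaller nonempty clopen set, each $g_n(\omega)$ therefore equals a constant $c_n(\omega)$, for a.e. $\omega$. Then $c_n\downarrow0$ a.e. and $\int c_n\,d\mu\ge\varepsilon$, which is impossible.

**5. Discussion of related work.** The scalar sublinear case of (1) is Strassen's disintegration theorem [12]. Vector versions were given by Saint-Pierre [10], on whose result [9] relies. Thibault [14] treated compactly Lipschitzian mappings.

The closest later work known to us is that of Kusraev and Kutateladze [6, §4.5], [7], who disintegrate sublinear operators with values in order complete vector lattices. Steps 2 and 3 of our main proof are a concrete form of their Hahn–Banach and Radon–Nikodým argument, with $J$ playing the part of a Maharam extension. For sublinear integrands, the implication (a)⇒(b) of Theorem 4.1 belongs to that theory, and we do not claim it as new.

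What we add is the passage, in an arbitrary order complete Banach lattice, from kernels to elements of the sets $\partial f_\omega(x)$, together with the exact cost $s(k)$ of that passage. Theorem 3.2 and Example 4.1 show that this cost cannot be avoided. The converse statements in §4 then delimit both the Bochner formula and, under the hypothesis of Theorem 4.4, the formula without error.

The definition of $s$ is modelled on the classical formula for the singular part of a positive operator [1, §1.4]. Extensions of integrals by order limits are studied by van Rooij and van Zuijlen [15]. Example 4.1 rests on the familiar opposition between measure and category. The mechanism in Theorem 4.4 is Christensen's failure of Fubini's theorem for pathological submeasures [2], which Farah and Zapletal [4] used to recognize measure algebras. Theorem 4.4 is a Banach lattice form of that idea.

Mordukhovich and Sagara [8] extend Clarke's formula in another direction, to real functions on nonseparable spaces. We keep the separability of $X$ assumed in [9] and make no claim without it.
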